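# Recovering structure–connectome sub-networks at the optimal sample size under arbitrary covariance via vector-on-matrix regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal imaging studies ask which structural imaging (SI) measures affect which sub-networks of the functional connectome (FC). Lu et al. (2023) describe such effects by multi-level subgraphs, each joining a set of SI predictors to a clique of brain regions. Their main theorem states that these subgraphs are detected exactly as the number of subjects tends to infinity. We determine how many subjects are needed when the data are Gaussian with an unknown and unrestricted covariance. Consider $m$ predictors, $n$ regions, and disjoint subgraphs with $s$ predictors and at least $v$ regions each, whose standardized effects have arbitrary signs and magnitude at least $\tau$. For small $\tau$, large $mn$ and $(mn)^{o(1)}$ subgraphs, the minimax sample size is asymptotic to

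$$\frac{2}{\tau^2}\max\Big\{\big(\sqrt{\log m}+\sqrt{\log s}\big)^2,\ \log n,\ \log\frac{mM}{s}\Big\},$$

where $M=(n/v)^2$ if $v/\sqrt n$ stays below and away from one, and $M=n/v$ if it stays above and away from one. A polynomial-time algorithm attains this value and has a finite-sample guarantee. Below it, every estimator fails with probability tending to one in the worst case.

***Keywords:*** multi-level graph, brain connectome, exact recovery, arbitrary covariance, sharp threshold

## 1 Introduction

Large imaging cohorts record both the anatomy and the activity of each participant's brain. Anatomy is summarized by a vector of SI measures, such as cortical thickness, and activity by a matrix of FC strengths between regions. Regressing the matrix on the vector gives one coefficient for each FC–SI pair, and the task is to find the nonzero ones.

Lu et al. (2023) proposed that the nonzero coefficients gather in multi-level subgraphs, and introduced the method MOAT to extract them. Their Theorem 1 asserts that the maximizer of a density criterion equals the true support with probability tending to one as the sample size $D$ grows. The statement gives no rate and no relation between $D$ and the dimensions. It also concerns the exact solution of a combinatorial problem, which their greedy algorithm only approximates.

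The main obstacle to a quantitative theory is dependence. All FC–SI statistics are computed from the same subjects, and both the connections and the structural measures can be strongly correlated. Averaging over a subgraph therefore need not reduce the noise at all.

Related theory falls into two groups. The first treats structured supports with independent noise. The closest result is the sharp threshold for submatrix selection of Butucea, Ingster and Suslina (2015). Hajek, Wu and Xu (2017), Luo and Zhang (2022) and Huleihel (2026) treat hidden communities, planted tensors and general planted subgraphs. The second group allows dependence, but in other models. Gao and Stoev (2020) study supports without structure. Li and Yang (2022) analyze maximum likelihood for community labels under a given Gaussian covariance. Laha and Mukherjee (2021) obtain rates for sparse canonical correlation under eigenvalue conditions. For connectome regression itself, Zhang, Sun and Li (2023) prove selection consistency under a sufficient signal condition. We know of no earlier sharp threshold for clique-structured supports with unrestricted covariance.

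This article makes three contributions. First, in a Gaussian model we strengthen the consistency statement of Lu et al. to a finite-sample theorem for a new polynomial-time estimator. It allows growing dimensions, an unknown number of subgraphs, unequal effects of either sign, and any covariance. Second, we prove a lower bound with the same leading constant. Third, the threshold shows two effects of the clique level. The number of active predictors contributes a term $\sqrt{\log s}$, but the number of active regions contributes no corresponding term. Moreover, the required sample size can drop abruptly when the clique size passes $\sqrt n$.

Section 2 gives the model, the algorithm and the theorems. Section 3 compares the threshold with existing guarantees, and Section 4 discusses its scope. All proofs are in the appendices.

## 2 Our method

### 2.1 Data structure and problem set up

Let $S=\{1,\dots,m\}$ index the predictors and $V=\{1,\dots,n\}$ the regions. Let $F$ be the set of unordered pairs $e=ij$ of regions, called edges. These sets carry fixed orders, to which the word "first" refers. For each of $D$ independent subjects we observe:

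1. SI measures $X=(x_k)_{k\in S}$;
2. FC measures $Y=(y_e)_{e\in F}$, possibly after a fixed transformation;
3. confounders $\eta\in\mathbb R^P$, which we treat as fixed and, together with the intercept, of full column rank.

We assume that $(X,Y)$ is Gaussian, with mean affine in $\eta$ and a common unknown covariance.

For each $k$, regress $y_e$ on $x_k$ and $p$ adjustment variables, and let $\beta_{e,k}$ be the coefficient of $x_k$. Our results hold for both adjustments that appear in Lu et al. (2023).

- **Marginal:** adjust for the intercept and $\eta$, so $p=P+1$. These are their one-predictor-at-a-time regressions, and $m$ may far exceed $D$.
- **Joint:** adjust also for the other predictors, so $p=P+m$. This is their model (1).

Let $\omega_k$ be the standard deviation of $x_k$ given the adjustment variables, and let $\sigma_{e,k}$ be the residual standard deviation of $y_e$. We require only that these are positive. The effect size is $\tau_{e,k}=\beta_{e,k}\omega_k/\sigma_{e,k}$. It equals $\rho/\sqrt{1-\rho^2}$, where $\rho$ is the partial correlation. We write $\nu=D-p-1$ for the residual degrees of freedom.

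### 2.2 Multi-level graph representation

The target is the binary matrix $\mathbf U^*$ with entries $I(\beta_{e,k}\ne0)$. A multi-level subgraph, or *block*, is a set $B_c=S_c\times F_c$, where $S_c\subseteq S$ and $F_c$ consists of all edges within some $V_c\subseteq V$. An estimate made of blocks can be exact only if the true support is made of blocks.

Fix integers $1\le s_0\le s_1\le m$, $2\le v\le n$ and $1\le C\le m$, and a number $\tau>0$. Let $\mathcal P$ be the class of laws from Section 2.1 that satisfy the following conditions.

1. The support of $\mathbf U^*$ is a union of at most $C$ blocks, possibly none. The sets $S_c$ are pairwise disjoint, and so are the sets $F_c$.
2. Each block has $s_0\le|S_c|\le s_1$ and $|V_c|\ge v$.
3. On the support, $|\tau_{e,k}|\ge\tau$.

Put $M=(n/v)^2$ if $v\le\sqrt n$, and $M=n/v$ otherwise. The critical signal strength will be

$$\theta^*=\max\Big\{\sqrt{2\log m}+\sqrt{2\log s_1},\ \ \sqrt{2\log n},\ \ \sqrt{2\log(mM/s_0)}\Big\}.\tag{1}$$

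The three terms are the costs of completing a predictor set, completing a clique, and locating a block.

### 2.3 Multi-level subnetwork estimation

For predictor $k$, let $T_k\in\mathbb R^F$ be the vector of least-squares $t$-statistics. Let $R_k$ be the $F\times F$ sample correlation matrix of the residuals. Given a slack $\gamma\in(0,1)$ and an error level $\delta\in(0,1)$, set

$$\varepsilon=\frac{\gamma}{16},\qquad \lambda=K_1\log\frac{2C}{\delta},\qquad \Lambda=\frac{\sqrt{2\lambda}}{\varepsilon},\qquad N=\max\Big\{n,\frac{mM}{s_0}\Big\},$$

$$\theta=\frac{\sqrt{2\log N}+\Lambda}{1-5\varepsilon},\qquad Z_k=\frac{1-\varepsilon}{\theta}\,T_k .$$

Here $K_1\ge2$ is a sufficiently large constant depending on $\gamma$. Below, $K$ denotes constants that depend only on $\varepsilon$, and not on $K_1$.

The algorithm finds one FC–SI pair in a block and then grows the block around it.

> **Algorithm 1** (Extraction of the blocks)
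>
> **Input:** $\{Z_k,R_k\}$, $s_0$, $v$, $C$, $\gamma$, $\delta$. Repeat the following round at most $C$ times.
>
> 1. Draw, independently and uniformly with replacement, $\lceil\lambda m/s_0\rceil$ predictors, a sequence $Q$ of $\lceil2\lambda(n/v)^2\rceil$ edges, and a sequence $Q'$ of $\lceil4\lambda n/(\varepsilon v)\rceil$ regions.
> 2. Let $k$ be the earliest drawn predictor that lies in no reported block and passes the screen of Section 2.4. Let $e$ be the earliest edge of $Q$ with $|Z_{k,e}|>1-\varepsilon$. Stop if $k$ or $e$ does not exist.
> 3. Set $\hat S=\{l\in S:\theta|Z_{l,e}|>\sqrt{2\log m}+\Lambda\}$.
> 4. Apply Algorithm 2 to $Z_k$, $R_k$ and the first endpoint of $e$ to obtain $\hat V$. Report the block with predictors $\hat S$ and regions $\hat V$.
>
> **Output:** the indicator $\hat{\mathbf U}$ of the union of the reported blocks.

**Theorem 1 (Finite-sample exact subgraph detection).** *For each $\gamma\in(0,1)$ there is a constant $K_0$, depending only on $\gamma$, with the following property. Let $v\le\sqrt n$ or $v\ge(1+\gamma)\sqrt n$, and suppose that*

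$$\tau\sqrt\nu\ \ge\ (1+\gamma)\theta^*+K_0\sqrt{\log(2C/\delta)},\qquad \nu\ \ge\ K_0\log(mn/\delta).\tag{2}$$

*Then, under either adjustment and for every law in $\mathcal P$,*

$$\mathbb P\big(\|\mathbf U^*-\hat{\mathbf U}\|_F=0\big)\ge1-\delta .$$

*For fixed $\gamma$, the number of arithmetic operations is polynomial in $m$, $n$, $D$ and $\log(1/\delta)$.*

Theorem 1 is proved in Appendix A.3. The choice $s_0=1$, $v=2$, $C=m$ requires no knowledge of the blocks, and satisfies the restriction on $v$ when $\gamma\le0.1$. With $m,n$ fixed and $\delta=e^{-\sqrt D}$, it gives $\mathbb P(\hat{\mathbf U}=\mathbf U^*)\to1$. This is the conclusion of Theorem 1 of Lu et al. (2023), now for Algorithm 1.

### 2.4 Reduced false positive findings by screening

Fix a predictor and drop its index. For $z,w\in\mathbb R^F$, write $z\cdot w$ for the Euclidean product, and set

$$\langle z,w\rangle=z^TRw,\qquad \|z\|^2=\langle z,z\rangle.$$

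This may be only a seminorm. The coordinate vectors $u_e$ satisfy $\|u_e\|=1$.

From $R$, $Q$ and $Q'$ we build two lists of vectors, $\mathcal L_1$ and $\mathcal L_2$. The predictor **passes the screen** if

$$Z\cdot z>\sqrt h\,(1-5\varepsilon)\|z\|\quad\text{for some }h\in\{1,2\}\text{ and }z\in\mathcal L_h .$$

If $v\le\sqrt n$, take $\mathcal L_1=\{\pm u_e:e\in Q\}$ and $\mathcal L_2=\emptyset$.

If $v\ge(1+\gamma)\sqrt n$, that list is too long, since only about $n/v$ tests at the lower level are affordable. We shorten it using the fact that many large cliques cannot be pairwise edge-disjoint. The construction uses small corrections in the manner of the perceptron (Novikoff, 1962).

**Moves.** Call $z$ *decided* if no edge $e$ satisfies $\varepsilon<|\langle z,u_e\rangle|<1-\varepsilon$. Put $E(z)=\{e:|\langle z,u_e\rangle|\ge1-\varepsilon\}$. Given $w$ with $\|w\|=1$ or $w=0$, a *move* adds to $z$ the multiple $\pm\varepsilon$ of one of the following vectors:

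- $u_e$, for the first edge $e$ showing that $z$ is not decided, if there is one;
- $z/\|z\|$, if $\|z\|>0$;
- $w$.

Let $L=\lceil2/\varepsilon^2\rceil$. Let $\mathcal N(z_0,w)$ be the set of vectors reachable from $z_0$ in at most $L$ moves. It has at most $7^L$ elements.

**The lists.** Let $v'=\lceil(1-\varepsilon/4)v\rceil$. A *seed* is a pair $(i,z)$, where $i$ is the first endpoint of an edge $e\in Q$ and $z\in\mathcal N(u_e,0)\cup\mathcal N(-u_e,0)$.

**(S1)** For every seed, put $z$ in $\mathcal L_2$.

**(S2)** For every seed with $z$ decided, let $W=\{i\}\cup\{j:ij\in E(z)\}$, and define its *probes* as follows.

- If $|W|<v'$, the probes are the edges $ij$ with $j\in Q'$ and $j\neq i$.
- Otherwise let $W'$ be the first $v'$ elements of $W$. The probes are the edges $ij$ with $j\in W'\setminus\{i\}$, together with the first edge within $W'$ that is not in $E(z)$, if there is one.

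For each probe $f$, put $z\pm u_f$ in $\mathcal L_2$.

**(S3)** Call a seed *full* if $z$ is decided, $\|z\|^2\le2$, $|W|\ge v'$, and every edge within $W'$ belongs to $E(z)$. Greedily choose a maximal family of full seeds $(i_a,z_a)$ whose sets $W'_a$ pairwise share no edge. Since $E(z_a)\ne\emptyset$, we have $\|z_a\|>0$. Let

$$w_a=z_a/\|z_a\|,\qquad \mathcal L_1=\bigcup_a\mathcal N(0,w_a).$$

**(S4)** For every full seed, fix an index $a$ and an edge $f$ that lies within both $W'$ and $W'_a$. These exist by maximality. Let $u'=u_f-\langle u_f,w_a\rangle w_a$. For every $z'\in\mathcal N(0,w_a)$, put $z'\pm2u'$ in $\mathcal L_2$.

Every listed vector has at most $d=2L+2$ nonzero entries. We call such vectors $d$-sparse.

We say that $(Z,R)$ is *regular* if $R$ is a fixed correlation matrix and $Z=\mu+\xi$, where

- $\mu$ is fixed, and each entry of $\mu$ is zero or has modulus at least one;
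- $\xi$ is centered Gaussian, and $\operatorname{Var}(\xi\cdot z)\le\|z\|^2/\theta^2$ for every $d$-sparse $z$.

Appendix A.3 shows that each $(Z_k,R_k)$ is conditionally regular with high probability.

**Lemma 1.** *Let $(Z,R)$ be regular and independent of $Q,Q'$.*

*(a) If $\mu=0$, the screen is passed with probability at most $K\lambda^2e^{-\lambda}s_0/m$.*

*(b) If the support of $\mu$ is the edge set of a clique with at least $v$ regions, the screen is passed with probability at least $1-3e^{-\lambda}$.*

The proof is in Appendix A.1.

### 2.5 Completion of the extracted clique

Suppose that one region $i_0\in V_c$ is known. Thresholding the edges $i_0j$ would require all true edges at $i_0$ to be visible at once. That costs $\sqrt{2\log n}+\sqrt{2\log|V_c|}$, which can exceed $\theta^*$.

Algorithm 2 needs clear readings on only $O(\log n)$ edges. It repeatedly proposes a clique and looks for one region that refutes the proposal. If the refutations continue for long enough, each true region acquires a linear combination of its edges with twice the guaranteed signal-to-noise ratio of one edge. The scheme combines learning from counterexamples (Angluin, 1988), weighted majority voting (Littlestone and Warmuth, 1994), the splitting of erring experts (Cesa-Bianchi et al., 1996), and perceptron updates.

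An *expert* is a pair $(i,z)$ with $z$ supported on edges at $i$. It predicts the set $\{i\}\cup\{j:|\langle z,u_{ij}\rangle|\ge1/2\}$, where $u_{ii}=0$. An expert of depth $t$ has weight $4^{-t}$. Experts are counted with multiplicity.

> **Algorithm 2** (Completion of a clique)
>
> **Input:** $Z$, $R$, $i_0$.
>
> 1. Label $i_0$ "in". Label $j\ne i_0$ "in" if $|Z_{i_0j}|>1-\varepsilon$, and "out" if $|Z_{i_0j}|<\varepsilon$. Leave the other regions unlabelled.
> 2. Start with the active experts $(i,0)$, $i\in V$, of depth zero.
> 3. While some expert is active, do the following.
>    - Let $V^{\rm maj}$ be the set of regions included by at least half of the active weight. If no label contradicts $V^{\rm maj}$, return it.
>    - Otherwise let $j$ be the first region whose label contradicts it. Replace each active expert $(i,z)$ that disagrees with this label by the two experts $(i,z\pm u_{ij}/2)$, one level deeper. Retire every expert of depth 16.
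> 4. Return the set of $i$ for which some retired expert $(i,z)$ has $Z\cdot z>\|z\|$.

**Lemma 2.** *Let $(Z,R)$ be regular, and let the support of $\mu$ be the edge set of a clique $V_c$ containing $i_0$. Then Algorithm 2 returns $V_c$ with probability at least $1-Ke^{-\lambda}$. On every input it makes $O(\log n)$ iterations and keeps at most $2^{16}n$ experts.*

The proof is in Appendix A.2.

### 2.6 Optimality of the sample size

Consider a sequence of problems with

$$mn\to\infty,\qquad s_1\le m/2,\qquad v\le n/2,\qquad \liminf\big|v/\sqrt n-1\big|>0.\tag{3}$$

**Theorem 2 (Impossibility below the threshold).** *Assume (3) and $D/\log(mn)\to\infty$. If $\tau\sqrt D\le(1-\gamma)\theta^*$ for a fixed $\gamma\in(0,1)$, then under either adjustment*

$$\inf_{\tilde{\mathbf U}}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P(\tilde{\mathbf U}\ne\mathbf U^*)\to1 .$$

*The infimum is over all estimators based on the full data.*

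**Corollary 1 (Sharp sample size).** *Let $D^*=(\theta^*/\tau)^2$. Assume (3), $\tau\to0$, $\log C=o(\log(mn))$ and $p=o(D^*)$. Fix $\gamma\in(0,1)$. If $D\ge(1+\gamma)D^*$, then Algorithm 1, suitably tuned, has error probability tending to zero uniformly over $\mathcal P$. If $D\le(1-\gamma)D^*$, then the minimax error probability tends to one.*

Both statements are proved in Appendix B.

## 3 Comparison with existing guarantees

**Selection without network structure.** Let $m=n^{\kappa+o(1)}$, $s_0=s_1=1$, and consider one clique of size $v=n^{\alpha+o(1)}$. Corollary 1 gives

$$\frac{\tau^2D^*}{2\log n}\to\begin{cases}\kappa+2-2\alpha,&\alpha<1/2,\\[2pt] \max\{1,\ \kappa+1-\alpha\},&\alpha>1/2.\end{cases}$$

For an unstructured support of the same cardinality in the Gaussian sequence model, the corresponding constant is $(\sqrt{\kappa+2}+\sqrt{2\alpha})^2$ (Butucea, Ingster and Suslina, 2015; Gao and Stoev, 2020). For $\kappa=1$ and $\alpha$ near one, this is almost ten times our value. Network structure therefore helps even under the least favourable covariance.

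**The two effects of the clique level.** If $m$ is bounded and $\alpha>1/2$, then $\tau^2D^*\sim2\log n$. Recovering the whole clique then costs no more than identifying one region among $n$. If $m=n$, then $\tau^2D^*\sim4\log n$ for $v\sim0.99\sqrt n$, while $\tau^2D^*\sim3\log n$ for $v\sim1.01\sqrt n$. The drop reflects the largest number of edge-disjoint $v$-cliques, which falls from order $n$ to order $\sqrt n$.

**The MOAT criterion.** Unequal effects call for a change of estimator. Take one block with one edge and two predictors, with effect sizes $\tau_1$ and $\tau_2$. Apply criterion (5) of Lu et al. (2023) with one subgraph, negative log $p$-values as weights, and exponent $\lambda_1$. The two weights, divided by $D$, converge to $I_k=\frac12\log(1+\tau_k^2)$, and the second term of the criterion is bounded. If $I_1+I_2<2^{\lambda_1/2}I_1$, the criterion prefers the first predictor alone to the true block, with probability tending to one.

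## 4 Discussion

We have found the minimax sample size for exact detection of multi-level subgraphs under unrestricted Gaussian dependence, including its leading constant. It is attained in polynomial time. The full covariance need not be estimated accurately, because the method uses only variances of contrasts with a bounded number of edges.

The constants in the screen grow very rapidly as $\gamma$ decreases. Algorithm 1 thus establishes attainability, and we do not propose it as a practical replacement for MOAT. The sharp constant uses knowledge of the size bounds $s_0$ and $v$. It is a worst-case value, and particular covariances can permit much smaller samples. We have not determined the constant when $v/\sqrt n\to1$, when $\tau$ stays fixed, or when there are polynomially many blocks, although Theorem 1 gives a guarantee in the last two cases. Overlapping blocks, incomplete cliques and non-Gaussian data are outside our model.

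## Appendix A. Proofs for the algorithm

Let $(Z,R)$ be regular. For every fixed $d$-sparse $z$ and every $a>0$,

$$\mathbb P(|\xi\cdot z|>a\|z\|)\le e^{-a^2\theta^2/2}.\tag{4}$$

If $\|z\|>0$, the same bound holds with "$\ge$" inside the probability. The choice of $\theta$ gives

$$p_0:=e^{-(1-5\varepsilon)^2\theta^2/2}\le e^{-\lambda}/N,\qquad q_0:=e^{-\varepsilon^2\theta^2/2}\le n^{-\varepsilon^2}e^{-\lambda}.\tag{5}$$

Define the gain and the residual by

$$\Gamma(z)=2\mu\cdot z-\|z\|^2,\qquad r(z,w)=\mu\cdot w-\langle z,w\rangle .$$

For $t>0$ and a suitable choice of sign,

$$\Gamma(z\pm tw)=\Gamma(z)+2t|r(z,w)|-t^2\|w\|^2.\tag{6}$$

Since $a^2+\|z\|^2\ge2a\|z\|$, we also have

$$\Gamma(z)>a^2\ \Longrightarrow\ \mu\cdot z>a\|z\|.\tag{7}$$

### A.1 Proof of Lemma 1

**Part (a).** We first show that

$$|\mathcal L_1|\le K\lambda M,\qquad|\mathcal L_2|\le K\lambda^2Mn.\tag{8}$$

This is immediate for $v\le\sqrt n$. In the other case $v\ge(1+\varepsilon)\sqrt n$, so $v'^2\ge(1+\varepsilon)n$.

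Let $A$ be the number of seeds chosen in (S3). We bound it by the counting argument of Corrádi (see Jukna, 2011). Let $n_i$ be the number of sets $W'_a$ containing region $i$. Two of these sets share at most one region. By the Cauchy–Schwarz inequality,

$$\frac{(Av')^2}{n}\le\sum_in_i^2=\sum_{a,b}|W'_a\cap W'_b|\le Av'+A^2 .$$

Hence $A\le v'/(v'^2/n-1)\le Kn/v$, and $|\mathcal L_1|\le7^LA\le KM$.

There are at most $K\lambda(n/v)^2$ seeds. Each adds at most $K(v+\lambda n/v)\le K\lambda v$ vectors to $\mathcal L_2$, because $n/v\le v$. This proves (8).

If $\mu=0$, then (4), (5) and (8) bound the probability of passing by

$$|\mathcal L_1|p_0+|\mathcal L_2|p_0^2\le K\lambda^2Mp_0(1+np_0)\le K\lambda^2e^{-\lambda}s_0/m .$$

**Part (b).** Let $V_c$ be the clique and $F_c$ its edge set. Call $z\in\mathcal L_h$ a *witness* if $\mu\cdot z>\sqrt h(1-4\varepsilon)\|z\|$. The lists are independent of $\xi$. So, given that a witness exists, the screen fails with probability at most $q_0\le e^{-\lambda}$. It suffices to show that a witness exists with probability at least $1-2e^{-\lambda}$ over $Q,Q'$.

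A uniform edge belongs to $F_c$ with probability at least $v^2/(2n^2)$. Thus $Q$ meets $F_c$ except with probability at most $e^{-\lambda}$. Fix such a $Q$ and an edge $e\in Q\cap F_c$, and set $z_0=\operatorname{sign}(\mu_e)u_e$. If $v\le\sqrt n$, then $z_0$ is a witness. We now treat the other case in three steps.

*Step 1: settling a vector.* Call $z$ *settled for $w$* if

- $z$ is decided;
- $|r(z,w)|<\varepsilon$;
- either $\|z\|=0$ or $|r(z,z/\|z\|)|<\varepsilon$.

A settled $z$ with $\|z\|>0$ satisfies

$$\mu\cdot z>(\|z\|-\varepsilon)\|z\|.\tag{9}$$

If $\varepsilon<|\langle z,u_f\rangle|<1-\varepsilon$, then $|r(z,u_f)|>\varepsilon$, because $\mu_f=0$ or $|\mu_f|\ge1$. So whenever $z$ is not settled, some available move has a unit direction with residual at least $\varepsilon$ in modulus. By (6), that move with the proper sign raises $\Gamma$ by at least $\varepsilon^2$. Since $L\varepsilon^2\ge2$, we obtain the following alternative.

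$(\ast)$ For any $\bar z$, the set $\mathcal N(\bar z,w)$ contains either a vector with $\Gamma\ge\Gamma(\bar z)+2$, or a vector settled for $w$ with $\Gamma\ge\Gamma(\bar z)$.

We also note that, for decided $z$,

$$f\in E(z)\,\triangle\,F_c\ \Longrightarrow\ |r(z,u_f)|\ge1-\varepsilon.\tag{10}$$

*Step 2: a witness, or a full seed inside $V_c$.* We have $\Gamma(z_0)=2|\mu_e|-1\ge1$. Apply $(\ast)$ to $\mathcal N(z_0,0)$. This gives a seed $(i,z)$, with $i\in V_c$, that does not depend on $Q'$.

If $\Gamma(z)\ge3$, then $z\in\mathcal L_2$ is a witness by (7). Otherwise $z$ is settled and $\Gamma(z)\ge1$. If $\|z\|^2>2$, then $z$ is a witness by (9). So assume $\|z\|^2\le2$.

If some probe $f$ lies in $E(z)\triangle F_c$, then (6) and (10) give $\Gamma(z\pm u_f)\ge2-2\varepsilon$ for one sign. This vector is in $\mathcal L_2$ and is a witness by (7).

Suppose that $|W|<v'$. Then $|V_c\setminus W|>\varepsilon v/4$. Except with probability at most $e^{-\lambda}$, the sequence $Q'$ contains some $j\in V_c\setminus W$. The probe $ij$ then lies in $F_c\setminus E(z)$, and we have a witness.

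It remains to treat the case in which $|W|\ge v'$ and no probe lies in $E(z)\triangle F_c$. The probes $ij$ with $j\in W'\setminus\{i\}$ belong to $E(z)$, and hence to $F_c$. Therefore $W'\subseteq V_c$. If some edge within $W'$ were missing from $E(z)$, the first such edge would be a probe in $F_c\setminus E(z)$. So none is missing, and the seed is full.

*Step 3: using the shared edge.* Take $a$, $f$ and $u'$ from (S4) for this seed. Since $W'\subseteq V_c$, we have $f\in F_c$. Since $f\in E(z_a)$ and $\|z_a\|^2\le2$,

$$\|u'\|^2=1-\langle u_f,w_a\rangle^2\le1-\tfrac12(1-\varepsilon)^2\le\tfrac12+\varepsilon .$$

Apply $(\ast)$ to $\mathcal N(0,w_a)\subseteq\mathcal L_1$, and call the resulting vector $z'$. If $\Gamma(z')\ge2$, then $z'$ is a witness by (7). Otherwise $z'$ is settled for $w_a$ and $\Gamma(z')\ge0$.

If $f\in E(z')$, then $\|z'\|\ge1-\varepsilon$ by the Cauchy–Schwarz inequality. By (9), $z'$ is a witness in $\mathcal L_1$.

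If $f\notin E(z')$, then (10) and $|r(z',w_a)|<\varepsilon$ give $|r(z',u')|\ge1-2\varepsilon$. By (6), for one sign,

$$\Gamma(z'\pm2u')\ge4(1-2\varepsilon)-4\big(\tfrac12+\varepsilon\big)=2-12\varepsilon>2(1-4\varepsilon)^2,$$

where we used $\varepsilon<1/8$. By (7), this vector is a witness in $\mathcal L_2$. ∎

### A.2 Proof of Lemma 2

At each update, the replaced experts carry at least half of the active weight. The two children of an expert together carry half of its weight. So the active weight is multiplied by at most $3/4$. It starts at $n$, and it is at least $4^{-15}$ while any expert is active. There are therefore $O(\log n)$ updates. The depth limit leaves at most $2^{16}$ experts for each $i$, and their vectors are $16$-sparse, hence $d$-sparse.

Define the *ideal run* as steps 2 and 3 of Algorithm 2 with every region labelled correctly. It depends only on $V_c$ and $R$. In particular, the $O(\log n)$ regions at which it updates are nonrandom.

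In the actual run, a wrong label at $j$ requires $|\xi_{i_0j}|>1-\varepsilon$. A missing label requires $|\xi_{i_0j}|\ge\varepsilon$. Hence, outside an event of probability at most

$$np_0+K(\log n)q_0\le Ke^{-\lambda},$$

no label is wrong and all update regions of the ideal run are labelled.

In that case the two runs coincide, by induction on the updates. Indeed, every contradicting label lies in $V^{\rm maj}\triangle V_c$, and the first element of that set, if there is one, is labelled. If the ideal run returns in step 3, both runs return $V_c$.

Otherwise all experts retire, and we examine step 4 for the nonrandom experts of the ideal run. If $i\notin V_c$, then $\mu$ vanishes on all edges at $i$. By (4), each retired expert $(i,z)$ satisfies $Z\cdot z>\|z\|$ with probability at most $p_0$.

Now let $i\in V_c$, and suppose that an expert $(i,z)$ is wrong at $j$. Then $j\ne i$, and there are two possibilities:

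- $j\in V_c$, so $|\mu_{ij}|\ge1$ and $|\langle z,u_{ij}\rangle|<1/2$;
- $j\notin V_c$, so $\mu_{ij}=0$ and $|\langle z,u_{ij}\rangle|\ge1/2$.

In both, $|r(z,u_{ij})|\ge1/2$. By (6), one child has gain at least $\Gamma(z)+1/4$. Following such children from $(i,0)$, we reach a retired expert with $\Gamma(z)\ge4$. By (7), it has $\mu\cdot z>(2-\varepsilon)\|z\|$. By (4), it fails the test of step 4 with probability at most $p_0$.

Step 4 therefore errs with probability at most $2^{16}np_0\le Ke^{-\lambda}$. ∎

### A.3 Proof of Theorem 1

**Conditional regularity.** Fix $k$. Let $\tilde x_k\in\mathbb R^D$ be the residual of the $k$th predictor column after projection on the adjustment columns, and write $|\cdot|$ for the Euclidean norm. Let $\Sigma_k$ be the covariance of $Y$ given $x_k$ and the adjustment variables. Let $\hat\Sigma_k$ be its residual estimate, with diagonal entries $\hat\sigma_{e,k}^2$.

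By normal linear model theory, $|\tilde x_k|^2/\omega_k^2\sim\chi^2_{\nu+1}$. Given the regressors, the vector $(\hat\beta_{e,k}|\tilde x_k|)_e$ is Gaussian with mean $(\beta_{e,k}|\tilde x_k|)_e$ and covariance $\Sigma_k$. It is conditionally independent of $\nu\hat\Sigma_k$, which is Wishart with $\nu$ degrees of freedom and scale $\Sigma_k$.

Let $\mathcal G_k$ be the $\sigma$-field generated by these regressors and $\hat\Sigma_k$. Let $\Omega_k\in\mathcal G_k$ be the event that $|\tilde x_k|\ge(1-\varepsilon)\omega_k\sqrt\nu$ and

$$(1-\varepsilon)^2z^T\Sigma_kz\le z^T\hat\Sigma_kz\le(1+\varepsilon)^2z^T\Sigma_kz\quad\text{for all }d\text{-sparse }z.\tag{11}$$

We use the following bound of Davidson and Szarek (2001, Theorem II.13). For $b\le\nu$, all singular values of a $\nu\times b$ matrix with independent standard normal entries lie within $\sqrt b+t$ of $\sqrt\nu$, except with probability at most $2e^{-t^2/2}$.

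For $z$ with a given support of size at most $d$, the vector $\Sigma_k^{1/2}z$ ranges over a subspace of dimension at most $d$. Apply the bound with $t=\varepsilon\sqrt\nu/2$ to each of at most $n^{2d}$ supports, and with $b=1$ to $|\tilde x_k|$. For $\nu\ge4d/\varepsilon^2$, the event $\Omega=\bigcap_k\Omega_k$ then satisfies

$$\mathbb P(\Omega^c)\le4mn^{2d}e^{-\varepsilon^2\nu/8}.$$

By (2), this is at most $\delta/2$ when $K_0$ is large.

Given $\mathcal G_k$, the matrix $R_k$ is fixed and $Z_k$ is Gaussian, with mean

$$\mu_{k,e}=\frac{(1-\varepsilon)\beta_{e,k}|\tilde x_k|}{\theta\,\hat\sigma_{e,k}}.$$

On $\Omega_k$, apply the left inequality of (11) to the vector $(z_e/\hat\sigma_{e,k})_e$. This gives $\operatorname{Var}(Z_k\cdot z\mid\mathcal G_k)\le z^TR_kz/\theta^2$ for $d$-sparse $z$.

If $K_0$ is large compared with $K_1$, then (2) gives $\tau\sqrt\nu\ge(1+16\varepsilon)(\theta^*+2\Lambda)$. Also $(1-3\varepsilon)(1-5\varepsilon)(1+16\varepsilon)\ge1$ for $\varepsilon\le1/16$. Hence on $\Omega_k$, whenever $\beta_{e,k}\neq0$,

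$$|\mu_{k,e}|\ge\frac{(1-\varepsilon)^2}{1+\varepsilon}\frac{\tau\sqrt\nu}{\theta}\ge(1-3\varepsilon)\frac{\tau\sqrt\nu}{\theta}\ge\frac{\theta^*+2\Lambda}{(1-5\varepsilon)\theta}\ge1.\tag{12}$$

Thus on $\Omega_k$ the pair $(Z_k,R_k)$ is regular given $\mathcal G_k$.

**The rounds.** We compare Algorithm 1 with an ideal sequence of rounds that uses the same draws and knows the blocks. In an ideal round, $k^*$ is the earliest drawn predictor that belongs to a block not yet found, say $B_c$. The edge $e^*$ is the earliest edge of $Q$ in $F_c$. The block $B_c$ is then declared found. The sequence stops if $k^*$ or $e^*$ does not exist.

These choices are independent of the data. Moreover, $k^*$ is independent of the $Q,Q'$ of its own round.

Consider the following events in one ideal round. Event 1 involves only the draws. Each of the others is a union of events that involve the statistics of one predictor $l$. We bound the probability of its intersection with $\Omega$ by replacing $\Omega$ with $\Omega_l$ in each term and conditioning on $\mathcal G_l$. No independence between predictors is needed.

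1. *Blocks remain, but $k^*$ or $e^*$ does not exist.* The numbers of draws bound this probability by $2e^{-\lambda}$.

2. *A drawn predictor outside all blocks passes the screen.* Lemma 1(a) and a union bound over the $\lceil\lambda m/s_0\rceil$ draws give $K\lambda^3e^{-\lambda}$.

3. *The predictor $k^*$ fails the screen.* Lemma 1(b) gives $3e^{-\lambda}$. It applies because the predictor sets are disjoint, so $\mu_{k^*}$ has support $F_c$.

4. *Some $e\in Q\setminus F_c$ has $|Z_{k^*,e}|>1-\varepsilon$, or $|Z_{k^*,e^*}|\le1-\varepsilon$.* The bound is $|Q|p_0+q_0\le K\lambda e^{-\lambda}$, since $(n/v)^2\le N$ in both ranges of $v$.

5. *Step 3 at the edge $e^*$ does not return $S_c$.* The edge sets are disjoint, so $\beta_{e^*,l}\ne0$ exactly when $l\in S_c$. For those $l$, (12) gives $\theta|\mu_{l,e^*}|\ge\sqrt{2\log m}+\sqrt{2\log s_1}+2\Lambda$. By (4), the bound is
$$m\,e^{-(\sqrt{2\log m}+\Lambda)^2/2}+s_1e^{-(\sqrt{2\log s_1}+\Lambda)^2/2}\le2e^{-\lambda}.$$

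6. *Algorithm 2, run for $k^*$ and the first endpoint of $e^*$, does not return $V_c$.* Lemma 2 gives $Ke^{-\lambda}$.

If none of these events occurs in any round, then by induction Algorithm 1 follows the ideal rounds. It reports every block exactly and reports nothing else. Consequently

$$\mathbb P(\hat{\mathbf U}\ne\mathbf U^*)\le\delta/2+CK\lambda^3e^{-\lambda}.$$

Since $\lambda^3e^{-\lambda}\le K(\delta/2C)^{K_1/2}$, the right side is at most $\delta$ when $K_1$ is large. The bound on the number of operations follows from the construction of the lists, (8) and Lemma 2. ∎

## Appendix B. Proofs of optimality

### B.1 Proof of Theorem 2

We have $\theta^*\ge\sqrt{\log(mn)}\to\infty$. By passing to subsequences, we may assume that the same term of (1) always attains the maximum. For each term we construct a finite family of one-block laws in $\mathcal P$ whose Bayes error, under the uniform prior, tends to one. The exchange and likelihood-ratio arguments applied to these families are standard; compare Butucea, Ingster and Suslina (2015).

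The confounders have zero coefficients throughout. Variables named $\zeta$, and all predictors and outcomes not otherwise specified, are independent standard normal. We use the same letter for a variable and for its vector of $D$ observations.

**The first term.** Fix a clique of $v$ regions, and let all of its outcomes equal one variable $y$. Choose $S_1$ uniformly among the subsets of $S$ of size $s_1$.

For the marginal adjustment, let $y$ be standard normal and $x_k=\tau y\,I(k\in S_1)+\zeta_k$. Put $\phi_k=\zeta_k^Ty/|y|$. Replacing $k\in S_1$ by $l\notin S_1$ increases the likelihood exactly when

$$\phi_l-\phi_k>\tau|y|.$$

For the joint adjustment, let the $x_k$ be independent standard normal and $y=\tau\sum_{k\in S_1}x_k+\zeta$. Put $\phi_k=x_k^T\zeta/|\zeta|$. The same replacement increases the likelihood exactly when

$$\phi_l-\phi_k>\frac{\tau|x_l-x_k|^2}{2|\zeta|}.$$

In both models the nonzero effect sizes equal $\tau$, and the $\phi_k$ are independent standard normal. Since $D/\log m\to\infty$, chi-square concentration shows that both right sides equal $(1+o_P(1))\tau\sqrt D$, uniformly in $k\ne l$. Since $m-s_1\ge m/2$,

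$$\max_{l\notin S_1}\phi_l-\min_{k\in S_1}\phi_k=\sqrt{2\log m}+\sqrt{2\log s_1}+O_P(1)=\theta^*+O_P(1).$$

So an improving replacement exists with probability tending to one. Maximum likelihood is the Bayes rule, and hence the Bayes error tends to one.

**The other two terms.** Take $A_1$ disjoint predictor groups of size $s_0$, independent of one another. Attach a factor $f_a$ to group $a$ as follows.

- For the marginal adjustment, all predictors of the group equal one standard normal variable $f_a$.
- For the joint adjustment, the group is centered Gaussian with precision matrix $(1-D^{-1})\mathbf 1\mathbf 1^T+D^{-1}I$, and $f_a$ is the sum of its predictors.

In both cases $\omega_k=1$ and $\operatorname{Var}(f_a)\le(1-D^{-1})^{-1}$.

Next take disjoint edge sets $E_1,\dots,E_{A_2}$, and let all outcomes in $E_b$ equal one variable $y_b$. Under hypothesis $(a,b)$, let

$$y_b=\tau f_a+\zeta_b,\qquad y_{b'}=\zeta_{b'}\quad(b'\ne b).$$

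The nonzero effect sizes again equal $\tau$. There are $J=A_1A_2$ hypotheses.

For the second term of (1), take $A_1=1$ and fix a core of $v-1$ regions. For each region $b$ outside the core, let $E_b$ consist of the edges from $b$ to the core. Under every hypothesis, let the outcomes within the core equal $\tau f_1+\zeta_0$. Each hypothesis then has one block, and $J=n-v+1\ge n/2$.

For the third term, take $A_1=\lfloor m/s_0\rfloor$, and let the $E_b$ be the edge sets of edge-disjoint $v$-cliques. We can take $A_2$ of order $M$, passing to a further subsequence if necessary.

- If $v>\sqrt n$, use $\lfloor n/v\rfloor$ disjoint cliques.
- If $n$ is bounded, use one clique.
- If $v\le\sqrt n$ and $n\to\infty$, let $q$ be the largest prime not exceeding $n/v$. The prime number theorem gives $q\sim n/v$, so (3) gives $q\ge v$ eventually. Identify $vq$ regions with $\{1,\dots,v\}\times\mathbb Z_q$. The graphs of the $q^2$ affine maps $x\mapsto\alpha x+\beta \pmod q$ have $v$ points each, and two of them share at most one point.

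In every case $\theta^*=(1+o(1))\sqrt{2\log J}$, and different hypotheses have different supports.

Let $\mathbb P_0$ be the law in which $y_b=\zeta_b$ for all $b$, with everything else unchanged. The likelihood ratio of hypothesis $(a,b)$ to $\mathbb P_0$ is

$$\ell_{ab}=\exp\big(\tau f_a^Ty_b-\tau^2|f_a|^2/2\big).$$

Under $\mathbb P_{ab}$ we have $\log\ell_{ab}=\tau^2|f_a|^2/2+\tau|f_a|\phi$ with $\phi$ standard normal, and this law does not depend on $(a,b)$. Since $|f_a|\le(1+o_P(1))\sqrt D$,

$$\log\ell_{ab}\le\big((1-\gamma)^2+o_P(1)\big)\log J .$$

For any estimator, the events $\mathcal E_{ab}$ that it returns the support of hypothesis $(a,b)$ are disjoint. Therefore

$$\frac1J\sum_{a,b}\mathbb P_{ab}(\mathcal E_{ab})\le\max_{a,b}\mathbb P_{ab}\big(\ell_{ab}>J^{1-\gamma}\big)+J^{-\gamma}\sum_{a,b}\mathbb P_0(\mathcal E_{ab})\to0.$$

This proves the theorem. ∎

Singular covariances are not essential to these examples. One may add a little independent Gaussian noise to each outcome and, under the marginal adjustment, to each predictor. This makes the covariance nonsingular, preserves the support, and changes the effect sizes arbitrarily little. It cannot reduce the Bayes error.

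### B.2 Proof of Corollary 1

Since $(\theta^*)^2\ge\log(mn)$ and $\tau\to0$, we have $D^*/\log(mn)\to\infty$.

Suppose that $D\ge(1+\gamma)D^*$. Then $\nu\ge(1+\gamma-o(1))D^*$. Take $\delta=1/\log(mn)$, so that $\sqrt{\log(2C/\delta)}=o(\theta^*)$. For a sufficiently small fixed slack $\gamma'$, both (2) and the restriction on $v$ in Theorem 1 hold eventually. This proves the first claim.

For the second claim, apply the proof of Theorem 2 with $\lfloor(1-\gamma)D^*\rfloor$ subjects. The Bayes errors of the families constructed there cannot decrease when subjects are removed. ∎

## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning* 2, 319–342.

Butucea, C., Ingster, Yu. I. and Suslina, I. A. (2015). Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. *ESAIM: Probability and Statistics* 19, 115–134. arXiv:1303.5647.

Cesa-Bianchi, N., Freund, Y., Helmbold, D. P. and Warmuth, M. K. (1996). On-line prediction and conversion strategies. *Machine Learning* 25, 71–110.

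Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* 26. arXiv:1811.05124.

Hajek, B., Wu, Y. and Xu, J. (2017). Information limits for recovering a hidden community. *IEEE Transactions on Information Theory* 63, 4729–4745.

Huleihel, W. (2026). Recovery of planted subgraphs. arXiv:2607.00897.

Jukna, S. (2011). *Extremal Combinatorics*, 2nd edition. Springer.

Laha, N. and Mukherjee, R. (2021). On support recovery with sparse CCA: information theoretic and computational limits. arXiv:2108.06463.

Li, Z. and Yang, S. (2022). Exact recovery of community detection in dependent Gaussian mixture models. arXiv:2209.14859.

Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation* 108, 212–261.

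Lu, T., Zhang, Y., Lyzinski, V., Bi, C., Kochunov, P., Hong, E. and Chen, S. (2023). Evaluating the effects of high-throughput structural neuroimaging predictors on whole-brain functional connectome outcomes via network-based vector-on-matrix regression. arXiv:2310.18533. Journal version: *Biometrics* (2025), doi:10.1093/biomtc/ujaf027. Statements and numbering here refer to the arXiv version.

Luo, Y. and Zhang, A. R. (2022). Tensor clustering with planted structures: statistical optimality and computational limits. *Annals of Statistics* 50, 584–613.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata* 12, 615–622.

Zhang, J., Sun, W. W. and Li, L. (2023). Generalized connectivity matrix response regression with applications in brain connectivity studies. *Journal of Computational and Graphical Statistics* 32. arXiv:1810.03192.
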